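# The Price of Static Time Switching at a Wireless-Powered Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless-powered relay must choose, in each slot, between harvesting energy and decoding a packet. A static policy makes this choice by tossing a coin, while a dynamic policy observes the data buffer and the battery. We ask how much average transmission delay the coin can cost in the worst case. The network is that of Moradian, Ashtiani and Zhang, with a backlogged source, a finite battery, and i.i.d. harvests and packet erasures. If one harvest never exceeds the energy of one transmission, we prove that an explicit static policy is within a factor 3 of every causal policy. No smaller constant holds over all battery sizes. For batteries that hold at least two transmissions, the best constant lies between 23/8 and 3. If one harvest can pay for up to $m$ transmissions, the worst-case ratio is $\ln m+O(1)$, and arbitrary open-loop schedules obey the same law. In contrast, a relay that only checks whether its data buffer is empty is within a factor 2 of optimal for every harvest distribution.

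## I. Introduction

### A. Background and contributions

A single-antenna relay powered by RF signals commonly uses time switching (TS) between an energy harvesting (EH) mode and a data decoding (DD) mode. Moradian, Ashtiani and Zhang [1] studied such a relay with both a data buffer and a battery. Their static policies select the DD mode with a fixed probability, and their dynamic policies react to the two buffers. The two classes reach the same maximum throughput. For delay, the numerical examples in [1] favor dynamic policies.

This leaves open how large the advantage can be. A static relay needs no battery gauge for mode selection, and its mode sequence can be fixed in advance. A designer should therefore know whether some combination of channels, battery size and harvest distribution makes static operation arbitrarily bad. The answer turns out to depend on the size of the largest harvest relative to the cost of a transmission.

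Let $K$ be the energy of one transmission, $N\ge K$ the battery size and $b_{\max}$ the largest harvest. For the i.i.d. model of [1], our contributions are the following.

- For $b_{\max}\le K$, we prove that the static policy which loads the energy supply to one half has at most 3 times the optimal delay. Under the assumption $N\ge 2K$ of [1], this policy is the throughput-optimal formula of [1] with $K$ replaced by $2K$. It then needs neither the battery size nor any harvest statistic beyond the mean.
- We show that 3 is the exact worst-case ratio for $b_{\max}\le K$, even when the coin is optimized. The extremal systems have $N<2K$. Among systems with $N\ge2K$, the worst case is still at least $23/8$.
- For $b_{\max}\le mK$, we prove that the worst-case ratio is $\ln m+O(1)$. The lower bound applies to every open-loop schedule, including periodic and time-varying ones.
- For every harvest distribution, we prove that decoding exactly when the data buffer is empty gives at most twice the optimal delay.

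Table I in Section IV collects these results.

### B. Related works

The closest work is [1]. It finds the best static policy by a numerical search, under a convexity assumption. It derives the delay-optimal dynamic policy for $b_{\max}=1$ and conjectures its form for $b_{\max}>1$. We use neither the assumption nor the conjecture. To our knowledge, no bound on the ratio of the two optimal delays has been given that is uniform in the system parameters. Throughput of TS relaying without a data buffer is analyzed in [2]. Delay-optimal control of EH transmitters is studied in [3], [4], and operation with imperfect knowledge of the battery level in [5].

Guarantees that are uniform over harvest distributions were obtained for point-to-point power control in [6], [7]. They concern throughput, and the policies react to the harvests or to the battery. From [7] we borrow the idea that an all-or-nothing harvest is the worst case for a given mean.

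Bergquist and Elmachtoub [8] compare static and dynamic pricing in M/M/C queues. Their static policies include an occupancy cutoff, and without it the loss in their objective can be unbounded. For one server they obtain a factor 2 by admitting only to an empty queue. Our Proposition 4 is an analogue of that result.

Two further ideas are classical. Half load maximizes the ratio of throughput to delay in an M/M/1 queue [9], and tokens and waiting jobs can be merged into one signed variable [10]. Here we must also handle retransmissions, harvests that are fractions of a transmission, overflow of those fractions, and the harvesting time lost to decoding.

Section II sets up the model and a bound for all policies. Section III treats $b_{\max}\le K$, and Section IV treats arbitrary harvests. Section V evaluates some of the formulas, and Section VI concludes.

## II. System Model

### A. Network scenario

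We follow the protocol of [1, Sec. II-A]. A source S is always backlogged with packets for a destination D, and is helped by a relay R. Each slot has unit length and two equal halves.

*First half.* S transmits its current packet, which D decodes with probability $p\in(0,1)$. If R is in the DD mode and D fails, R stores the packet and S moves on to the next one. If R is in the EH mode, its battery level changes from $q_e$ to $(q_e+\Gamma)\wedge N$, where $\wedge$ denotes the minimum. A packet taken by neither D nor R is repeated in the next slot.

*Second half.* If R holds a packet and $q_e\ge K$, it spends $K$ units on an *attempt* to deliver its oldest packet. The attempt succeeds with probability $r\in(0,1]$.

The harvests $\Gamma$ are i.i.d. integers in $[0,b_{\max}]$ and are not identically zero. Harvests and channel outcomes are mutually independent. The integers $N\ge K\ge1$ are arbitrary. An unbounded harvest can be replaced by $\Gamma\wedge N$ without changing the system. The data buffer is unlimited and holds $q_d$ packets. Initially, $q_d=0$ and $q_e=N$. We write
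$$a=1-p,\qquad u=1-r .$$

For the analysis, each packet receives on storage the number $G$ of attempts that it will need, with $\Pr\{G=j\}=ru^{j-1}$ for $j\ge1$. This number is hidden from the policy. Let $A$ be the total number of attempts still needed by the stored packets. By memorylessness, $E[q_d]=rE[A]$.

### B. Mode selection and average transmission delay

A *policy* selects the mode of each slot from the observations of earlier slots, possibly at random. It is *open-loop* if its mode sequence is independent of the harvests and channel outcomes. It is *static* if it selects DD independently in each slot with a fixed probability $\alpha$.

Let $X_n$ be the expected number of packets delivered by R in the first $n$ slots. Let $L_n$ be the expected total time that packets spend at R during those slots. The average transmission delay is
$$\tau=\limsup_{n\to\infty}\frac{n+L_n}{pn+X_n}. \tag{1}$$
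For a stable stationary policy, this is the quantity $(\overline{q_d}+1)/\lambda_S$ of [1]. All our lower bounds also hold for the lower limit.

Let $\tau^*$ be the infimum of $\tau$ over all policies, and let $\tau(\alpha)$ be the delay of a static policy. For an integer $m\ge1$, define the *price of static switching*
$$\Pi(m)=\sup\ \frac{\inf_\alpha\tau(\alpha)}{\tau^*},$$
where the supremum is over all $p,r,K,N$ and all harvest distributions with $b_{\max}\le mK$.

### C. Usable energy and a bound for all policies

A small battery can overflow before it holds enough energy for one attempt. We therefore measure energy on a scale that accounts for this loss.

**Lemma 1.** *There are $\kappa>0$ and a nondecreasing function $h:\mathbb Z\to\mathbb R$ with $h(0)=0$ and $h(j+K)=h(j)+1$, such that*
$$E\,h\big((j+\Gamma)\wedge N\big)=h(j)+\kappa,\qquad 0\le j<K. \tag{2}$$
*If $N\ge K+b_{\max}-1$, one can take $h(j)=j/K$ and $\kappa=E[\Gamma]/K$.*

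*Proof:* The candidate functions correspond to the compact convex set of vectors $0=h(0)\le\dots\le h(K-1)\le1$. Map $h$ to the vector with entries $Eh((j+\Gamma)\wedge N)-Eh(\Gamma\wedge N)$. This continuous map preserves the set, since $(j+\Gamma)\wedge N\le(\Gamma\wedge N)+K$. A Brouwer fixed point satisfies (2) with $\kappa=Eh(\Gamma\wedge N)\ge0$.

Suppose that $\kappa=0$, and let $b>0$ be a possible harvest. Then $h((j+b)\wedge N)=h(j)$ for $0\le j<K$. Iterating from $j=0$ gives $h(j)=0$ for some $j\ge K$, which contradicts $h(K)=1$. Finally, if $N\ge K+b_{\max}-1$, the cap in (2) is inactive. ∎

Put $M=h(N)\ge1$. For an EH slot that starts at level $j$, let $j_0=j\bmod K$ and
$$J=h\big((j_0+\Gamma)\wedge N\big)-h(j_0).$$
If $b_{\max}\le mK$, the monotonicity and periodicity of $h$ give, for $0\le j\le N$,
$$0\le J\le m\wedge M,\qquad E[J\mid j]=\kappa,\qquad h\big((j+\Gamma)\wedge N\big)=\big(h(j)+J\big)\wedge M. \tag{3}$$
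If $j<K$, then $h$ rises by the full amount $J$. Each attempt lowers $h(q_e)$ by one. Thus $\kappa$ is the usable harvest per EH slot, measured in attempts. Define
$$y^*=\frac1a+\frac1{r\kappa},$$
which is the decoding time plus the harvesting time needed per relayed packet.

The *service* of a packet starts at the first mid-slot at which it is the oldest packet at R. It ends with the slot of its successful attempt.

**Lemma 2.**

*(i) Every policy satisfies $X_n\le rn$ and $X_n\le n/y^*+O(1)$.*

*(ii) Suppose that, under every policy, each service has expected length at least $D_0$ given the past at its start. Then*
$$\tau^*\ge\min\Big\{\frac1p,\ \frac{y^*+D_0}{1+py^*}\Big\}. \tag{4}$$
*The value $D_0=\frac12+\frac ur$ is always valid.*

*(iii) If $r=1$, then $\tau^*=(y^*+\frac12)/(1+py^*)\le y^*+\frac12$.*

*Proof:* (i) The expected number of attempts is $X_n/r\le n$. Let $H_n$ be the expected number of EH slots. Packets are stored only in DD slots, so $X_n\le a(n-H_n)$. By (3), $X_n/r\le M+\kappa H_n$. Eliminating $H_n$ gives the claim.

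(ii) Let the policy always harvest after slot $n$, which changes neither $X_n$ nor $L_n$. In expectation, at least $X_n$ services start by slot $n$. At most one is unfinished, and its remaining length has bounded mean. Hence $L_n\ge D_0X_n-O(1)$. The function $(1+D_0x)/(p+x)$ is monotone on $[0,1/y^*]$, so (i) gives (4). A service lasts at least $\frac12+G-1$, which has mean $\frac12+\frac ur$.

(iii) Select DD exactly when $q_e\ge K$. Every stored packet leaves in the same slot, so $L_n=X_n/2$. Every EH slot starts below $K$, so $X_n=a(n-H_n)=\kappa H_n+O(1)$. Thus $X_n/n\to1/y^*$, and this policy attains (4) with $D_0=\frac12$. ∎

## III. Static Policies with Small Harvests

Throughout this section $b_{\max}\le K$, so that $J\le1$ and $\kappa\le1$.

### A. The net energy process

Define the *net energy* $v$ and the *deficit* $W$ by
$$v=q_e-KA\le N,\qquad W=M-h(v)\ge0 .$$
An attempt changes neither. Storing a packet changes them to $v-KG$ and $W+G$.

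**Lemma 3.** *Under any policy, an EH slot changes $v$ to*
$$\Psi(v,\Gamma)=(v+\Gamma)\wedge\big(N+K(\lfloor v/K\rfloor\wedge0)\big),$$
*and changes $W$ to $(W-J)^+$.*

*Proof:* If $A=0$, the formula for $v$ is the battery update. If $A>0$ and $q_e<K$, it follows from $\lfloor v/K\rfloor=-A$.

If $A>0$ and $q_e\ge K$, the previous slot contained an attempt. Hence $q_e\le N-K$, so $N\ge2K$ and no energy overflows. The cap in $\Psi$ is also inactive. Indeed, $v+\Gamma\le N$, and $v+\Gamma<K\lfloor v/K\rfloor+2K\le K\lfloor v/K\rfloor+N$.

For $W$, note that $v\equiv q_e \pmod K$. If $v\ge0$, apply (3) with $j=v$. If $v<0$, periodicity gives $h(\Psi(v,\Gamma))=h(v)+J$, while $W\ge M\ge J$. ∎

Let $\eta(v)$ be the number of iterations of $\Psi$, with i.i.d. harvests, needed to reach a nonnegative value from $v$. Put $\phi(v)=\kappa E[\eta(v)]$.

**Lemma 4.** *The function $\phi$ is nonincreasing. With $w=M-h(v)$ and $\theta=\max\{1,M-1\}$,*
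$$(w-M)^+\le\phi(v)\le(w-\theta)^+. \tag{5}$$

*Proof:* The map $\Psi$ is nondecreasing in $v$, which gives the first claim. If $v\ge0$, then $\phi(v)=0$ and $w\le M$.

Let $v<0$. Each positive harvest raises a negative value, so $E[\eta]<\infty$. Until time $\eta$, the increments of $h$ are bounded and have conditional mean $\kappa$. By optional stopping, $\phi(v)=E[h(v_\eta)]+w-M$, where $v_\eta$ is the final value. Since $0\le v_\eta\le(K-1)\wedge(N-K)$, we have $0\le h(v_\eta)\le1\wedge(M-1)$. This proves (5). ∎

Tag a packet, and omit from $A$ the attempts of all later packets. The resulting *tagged net energy* follows $\Psi$ while it is negative, because $\Psi$ commutes with shifts by multiples of $K$ on the negative integers. The packet cannot leave before this quantity is nonnegative.

At the start of service, the tagged net energy is at most $N-KG$. The harvests of the subsequent EH slots may be drawn in advance, independently of $G$ and of the past. Thus the service includes at least $\eta(N-KG)$ further slots, and (4) holds with
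$$D_0=\frac12+\frac{\mu}{r\kappa},\qquad \mu=\max\{u\kappa,\sigma_0\},\qquad \sigma_0=rE[\phi(N-KG)]. \tag{6}$$

### B. The half-load static policy

Consider the static policy with
$$\alpha^\circ=\frac{r\kappa}{r\kappa+2a}. \tag{7}$$
It stores packets at rate $x=a\alpha^\circ=(1-\alpha^\circ)r\kappa/2$. Put $y=1/x=\frac1a+\frac2{r\kappa}$.

Under this policy, $v$ is an aperiodic Markov chain in which $N$ is reachable from every state. For small $\lambda>0$, the function $e^{\lambda W}$ contracts in mean by a fixed factor outside the finite set $\{W<1\}$. By the geometric drift theorem [11, Thm. 15.0.1], the chain has a stationary law with $E[e^{\lambda W}]<\infty$. Moreover, means of functions bounded by a multiple of $e^{\lambda W}$ converge to their stationary values.

Let $v$ have this law, and let $G$ be independent of it. Define
$$\sigma=rE[\phi(v-KG)].$$
Thus $\sigma$ measures the wait for energy under the static policy, and $\sigma_0$ measures the same wait from a full battery. To compare them, define
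$$\mathcal B=\{N-K\le v<N\},\qquad \mathcal C=\{v<N-K\},$$
$$\pi_0=\Pr\{v=N\},\qquad \xi=\frac1\kappa E[J\wedge W;\mathcal B],\qquad \zeta=E[W;\mathcal B].$$
We have $W\le1$ on $\mathcal B$ and $W\ge1$ on $\mathcal C$. Since $JW\le J\wedge W\le J$ on $\mathcal B$, it follows that $\zeta\le\xi\le\Pr(\mathcal B)$.

**Lemma 5.** *The stationary law satisfies*
$$\Pr(\mathcal C)=\tfrac12-\xi,\qquad rE[W]\le1-2r(\xi-\zeta), \tag{8}$$
$$\pi_0\ge\frac1{2+r},\qquad \xi\ge\frac{r^2}{(2+r)^2}. \tag{9}$$

*Proof:* For any $F$ of polynomial growth, stationarity gives
$$\frac{r\kappa}2E[F(v-KG)-F(v)]=E[F(v)-F(\Psi(v,\Gamma))]. \tag{10}$$
We use four test functions.

First, take $F=W$. Then $E[J\wedge W]=\kappa/2$, which is the equality in (8).

Second, take $F=Q(W)$, where $Q$ is the piecewise linear interpolation of $j(j+1)/2$ at $j=0,1,\dots$ The function $Q$ is convex, $Q(w)=w$ on $[0,1]$, and $Q(w+1)-Q(w)=w+1$. Since $E[G(G+1)/2]=1/r^2$, the left side of (10) equals $\frac\kappa2(E[W]+1/r)$. A harvest lowers $Q(W)$ by $J\wedge W$ on $\mathcal B$. By convexity, it lowers $Q(W)$ by at least $JW$ on $\mathcal C$. Hence the right side is at least $\kappa(E[W]-\zeta+\xi)$, which gives the inequality in (8).

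Third, take $F=\mathbf 1\{v=N\}$. This gives $\Pr\{v<N,\ \Psi(v,\Gamma)=N\}=r\kappa\pi_0/2$. If $J>W$, then $v\ge0$ and $h(v+\Gamma)>M$, so $\Psi(v,\Gamma)=N$. Therefore
$$\frac\kappa2=E[(J-W)^+]\le\kappa\pi_0+\frac{r\kappa}2\pi_0 ,$$
which is the first bound in (9).

Fourth, take $F=W\mathbf 1_{\mathcal B}$. An arrival always leaves $\mathcal B$, and enters it only when $v=N$ and $G=1$. Thus the left side of (10) is $\frac{r\kappa}2(r\pi_0-\zeta)$. The right side is at most $\kappa\xi$. Using $\zeta\le\xi$, we get $\xi\ge r^2\pi_0/(2+r)$. ∎

**Lemma 6.** *We have $\sigma\le1+u$ and $\sigma\le1+3\sigma_0$. If $u>0$, then also $\sigma\le1+\sigma_0/u$.*

*Proof:* By (5) and (8),
$$\sigma\le rE[W]+rE[(G-\theta)^+]\le1+rE[(G-\theta)^+].$$
Since $\theta\ge1$, this is at most $1+u$. Since $M\le\theta+1$, (5) and memorylessness give
$$\sigma_0\ge rE[(G-\theta-1)^+]=u\,rE[(G-\theta)^+].$$
This proves $\sigma\le1+\sigma_0/u$, and hence $\sigma\le1+3\sigma_0$ for $r\le2/3$. The case $r>2/3$ needs (9) and is treated in Appendix A. ∎

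A packet can also be delayed because R makes only one attempt per slot. The next lemma separates this effect from the wait for energy.

**Lemma 7.** *The policy (7) satisfies*
$$\tau(\alpha^\circ)\le\frac{1+xD}{p+x}=\frac{y+D}{1+py},\qquad D=\frac12+\frac{2u}r+\frac{\sigma y}2 .$$

*Proof:* Let $g$ be the number of attempts brought in a slot, so $g=G$ with probability $x$ and $g=0$ otherwise. Let $A^0$ start at zero and follow $A^0\to(A^0+g-1)^+$. This is the backlog of a relay with unlimited energy. Put $A^1=\lceil-v/K\rceil=A-\lfloor q_e/K\rfloor$. We claim that at the end of every slot
$$A\le\max\{A^0,A^1\}. \tag{11}$$
In a slot with an attempt, $A$ changes by $g-1$. Both $A^0$ and $A^1$ change by at least $g-1$, since $\Gamma\le K$. After a slot without an attempt, either $A=0$, or $q_e<K$ and $A=A^1$. So (11) follows by induction. In particular, $E[q_d]$ stays bounded and $X_n/n\to x$.

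A packet is present at the end of a slot exactly when $A$ exceeds the number of attempts brought by later packets. By (11), $A^0$ or $A^1$ must then exceed this number. Suppose that the packet finds the values $A^0$ and $v$ on arrival.

The first event holds at $A^0+G-1$ slot ends. Equating the stationary second moments of $A^0$ before and after a slot gives
$$E[A^0]=\frac{E[g(g-1)]}{2(1-E[g])}=\frac{xu}{r(r-x)}.$$
Hence $E[A^0+G-1]=u/(r-x)\le2u/r$, since $x\le r/2$.

The second event holds while the tagged net energy is negative, that is, until $\eta(v-KG)$ further EH slots have occurred. Its stationary mean duration is $\sigma/(r\kappa(1-\alpha^\circ))=\sigma y/2$.

Adding the half slot after storage gives $\limsup L_n/n\le xD$. ∎

**Proposition 1.** *If $b_{\max}\le K\le N$, then $\tau(\alpha^\circ)\le3\tau^*$. If moreover $N\ge K+b_{\max}-1$, then*
$$\alpha^\circ=\frac{rE[\Gamma]}{rE[\Gamma]+2K(1-p)} .$$

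*Proof:* We compare Lemma 7 with both terms of (4), taking $D_0$ from (6). First, $x\le r/2$ and $\sigma\le1+u$ give
$$xD\le\frac r4+u+\frac{1+u}2\le2 ,$$
so $\tau(\alpha^\circ)\le3/p$.

Since $y\ge y^*$, it remains to prove $y+D\le3(y^*+D_0)$. Using $\sigma\le2$,
$$y+D\le\frac2a+\frac12+\frac{2+2u\kappa+\sigma}{r\kappa},\qquad 3(y^*+D_0)=\frac3a+\frac32+\frac{3+3\mu}{r\kappa}.$$
Because $1/a\ge1$, it suffices to show
$$\sigma+2(u-r)\kappa\le1+3\mu .$$
For $r\ge\frac12$, this follows from $\sigma\le1+3\sigma_0$. For $r<\frac12$, use $\sigma\le1+\mu/u$ and $\kappa\le\mu/u$. The left side is then at most $1+\mu(3u-r)/u\le1+3\mu$.

The formula for $\alpha^\circ$ follows from Lemma 1. ∎

**Remark 1.** Since $y\le2y^*$, the same policy also attains at least half of the maximum throughput.

### C. Tightness of the factor three

**Proposition 2.** *We have $\Pi(1)=3$, and this value is approached for every fixed pair with $K\le N<2K$. If the supremum defining $\Pi(1)$ is restricted to $N\ge2K$, it lies in $[23/8,\,3]$.*

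*Proof:* Proposition 1 gives the upper bounds. For the lower bounds, take $r=1$ and $p=\varepsilon^2$. Let $\Gamma=b$ with probability $\varepsilon$, and $\Gamma=0$ otherwise. We use two systems.

1. Take $K\le N<2K$ and $b=K$. Here $h(j)=\lfloor j/K\rfloor$ satisfies (2) with $\kappa=\varepsilon$.
2. Take $N=2K$ and $b=K-1\ge1$. Here $\kappa=\varepsilon(K-1)/K$.

Fix a static policy, and put $\rho=a\alpha/((1-\alpha)\varepsilon)$. Let $Z$ start at zero, increase by one with each stored packet, and change to $(Z-1)^+$ with each positive harvest. By induction, $N-v\ge KZ$. Also, $q_d=A\ge-v/K$.

If $\rho\ge1$, then $E[Z]\to\infty$ and $\tau(\alpha)=\infty$. Otherwise, $Z$ has the limiting law $\Pr\{Z=j\}=(1-\rho)\rho^j$. Write $\bar q=\liminf L_n/n$.

In the first system, $q_d\ge(Z-1)^+$. Therefore
$$1+\bar q\ge1+\frac{\rho^2}{1-\rho}=3\rho+\frac{(1-2\rho)^2}{1-\rho}\ge3\rho .$$

In the second system, $q_d\ge Z-2$ always. If the latest positive harvest found $Z>0$, then $N-v\ge KZ+1$, and so $q_d\ge Z-1$. Thus $q_d$ falls short of $(Z-1)^+$ by at most one. It does so only if the latest positive harvest found $Z=0$ and at least two packets have been stored since. This event has limiting probability
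$$(1-\rho)\Big(\frac{\rho}{1+\rho}\Big)^2\le\frac\rho8 ,$$
where the inequality follows from $(3\rho-1)^2\ge0$.

Hence $1+\bar q\ge\max\{1,c\rho\}$, with $c=3$ in the first system and $c=23/8$ in the second. The throughput is at most $p+a\alpha\le\varepsilon(\varepsilon+\rho)$. Consequently, $\varepsilon\tau(\alpha)\ge c/(1+c\varepsilon)$ for every $\alpha$.

By Lemma 2(iii), $\varepsilon\tau^*\le\varepsilon/\kappa+O(\varepsilon)$. Let $\varepsilon\to0$, and in the second system then let $K\to\infty$. ∎

In the first system, the constant has a simple explanation. Running at half load costs a factor 2 in throughput. It also leaves half a packet waiting at R on average, in addition to the packet at S, and this costs a further factor $3/2$.

## IV. Policies with Arbitrary Harvests

### A. Static and open-loop policies

When energy comes in rare large amounts, an open-loop relay keeps storing packets through long gaps between harvests. It must lower its load until the battery outlasts nearly all of these gaps. The next lemma shows that a logarithmic reduction is always enough. Its proof is in Appendix B.

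**Lemma 8.** *Let $b_{\max}\le mK$, and define*
$$d=m\wedge M,\qquad \Lambda=\ln(rd+e^2),\qquad k=\Lambda+10,\qquad x=\frac{r\wedge(1/y^*)}{k}.$$
*The static policy $\alpha=x/a$ satisfies $X_n/n\to x$ and $\limsup L_n/n\le C_0/\Lambda$, where $C_0$ is an absolute constant.*

**Proposition 3.** *There is an absolute constant $C$ such that, for every integer $m\ge1$,*
$$\ln m\le\Pi(m)\le\ln m+C .$$
*The same bounds hold if the infimum in the definition of $\Pi(m)$ ranges over all open-loop policies. Systems with $N=mK$ suffice for the lower bound.*

*Proof:* By Lemma 2(i), $\tau^*\ge1/(p+kx)$. The policy of Lemma 8 therefore satisfies
$$\frac{\tau(\alpha)}{\tau^*}\le k\Big(1+\frac{C_0}\Lambda\Big)\le\Lambda+10+6C_0 .$$
Since $\Lambda\le\ln m+3$, the upper bound follows.

For the lower bound, take $N=mK$, $r=1$ and $p=\varepsilon^2$. Let each slot offer the harvest $N$ with probability $\varepsilon$, and nothing otherwise. Then $h(j)=\lfloor j/K\rfloor$ satisfies (2) with $\kappa=m\varepsilon$. By Lemma 2(iii), $m\varepsilon\tau^*\le1+o(1)$ as $\varepsilon\to0$.

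Fix an open-loop policy. The process of stored packets is independent of the offered harvests. A window of $T$ slots offers no energy with probability $(1-\varepsilon)^T$. In that case at most $m$ packets leave during the window. The final queue is then at least the number of packets stored in the window minus $m$. Summing over all windows gives
$$L_n\ge(1-\varepsilon)^T(TX_n-mn)-O(T^2).$$

Take a subsequence along which the ratio in (1) tends to its lower limit and $X_n/n$ tends to some $x'$. Put $z=m\varepsilon/(p+x')$. For every $T$,
$$m\varepsilon\tau\ge z+(1-\varepsilon)^T\,z\,(Tx'-m)^+ .$$
If $z\ge\ln m$, this is at least $\ln m$. Otherwise, choose $T=\lceil(z+1)/\varepsilon\rceil$. Then
$$z(Tx'-m)\ge m-zTp=m-o(1),\qquad (1-\varepsilon)^T=e^{-z-1}+o(1),$$
uniformly in $z\le\ln m$. Hence
$$m\varepsilon\tau\ge z+me^{-z-1}-o(1)\ge\ln m-o(1),$$
where we used $e^s\ge1+s$ with $s=\ln m-z-1$. The error term does not depend on the policy. ∎

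### B. One bit of buffer state

The logarithm disappears as soon as the relay checks whether it holds a packet. The policy below is the zero-threshold member of the family in [1, Prop. 2].

**Proposition 4.** *For every harvest distribution and every $N\ge K$, the policy that selects DD exactly when $q_d=0$ satisfies $\tau\le2\tau^*$.*

*Proof:* At most one packet is held, so $L_n\le n$ and $\tau\le2/p$.

We now count slots in expectation. There are at most $(X_n+1)/a$ DD slots. An EH slot that starts with $q_e\ge K$ directly follows a failed attempt, so there are at most $uX_n/r$ of them. An EH slot that starts with $q_e<K$ raises $h(q_e)$ by $\kappa$ on average. The total rise is at most the number of attempts, so there are at most $X_n/(r\kappa)$ such slots.

Each EH slot adds $1$ to $L_n$, and each stored packet adds a further $\frac12$. With $D_0=\frac12+\frac ur$, we obtain
$$n+L_n\le\Big(\frac1a+\frac12+\frac{2u}r+\frac2{r\kappa}\Big)X_n+O(1)\le2(y^*+D_0)X_n+O(1).$$
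By Lemma 2(i), $\tau\le2(y^*+D_0)/(1+py^*)$. Now apply (4). ∎

**Table I. Worst-case delay relative to the optimal policy**

| Policy | Harvests | Battery | Worst-case ratio |
|---|---|---|---|
| Best static, or (7) | $b_{\max}\le K$ | $N\ge K$ | $3$ |
| Best static, or (7) | $b_{\max}\le K$ | $N\ge2K$ | in $[23/8,\,3]$ |
| Best static, or best open-loop | $b_{\max}\le mK$ | $N\ge K$ | $\ln m+O(1)$ |
| DD exactly when $q_d=0$ | any i.i.d. law | $N\ge K$ | at most $2$ |

## V. Numerical Results

The values in this section are evaluations of closed-form expressions.

We first check the lower bound against [1, Table IV], where $p=0.3$, $N=45$, $K=15$ and $\Gamma$ is uniform on $\{0,\dots,7\}$. For $r=0.5$, $0.7$ and $0.9$, the bound (4) with $D_0=\frac12+\frac ur$ gives $2.875$, $2.597$ and $2.381$. The dynamic delays reported there are $3.046$, $2.633$ and $2.383$.

Next, consider the first system of Proposition 2 with $K=N=1$. By (11), $q_d=(Z-1)^+$ exactly, so $\tau(\alpha^\circ)=(3y+1)/(2+2py)$. Lemma 2(iii) gives $\tau^*$. Table II shows how the ratio approaches 3.

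**Table II. The extremal family**

| $\varepsilon$ | $\tau^*$ | $\tau(\alpha^\circ)$ | Ratio |
|---|---|---|---|
| $0.1$ | $10.37$ | $26.46$ | $2.55$ |
| $0.01$ | $100.5$ | $296.0$ | $2.95$ |
| $0.001$ | $1000.5$ | $2996.0$ | $2.99$ |

By Lemma 2(i), the static policy $\alpha=0$ is always within a factor $1+1/(py^*)$ of optimal. A ratio above 2 for the best static policy therefore requires $1/y^*>p$, that is, a relay rate bound larger than the rate of the direct link.

## VI. Conclusion

We have bounded the delay that a wireless-powered relay loses by ignoring its buffers, for a backlogged source and i.i.d. harvests and erasures. When a harvest pays for at most one transmission, the worst-case factor over all battery sizes is exactly 3, and a half-load rule achieves it. When a harvest can pay for $m$ transmissions, the factor is $\ln m+O(1)$ for both static and open-loop policies. One bit about the data buffer reduces it to at most 2. We have not determined the exact constant in $[23/8,3]$ for $b_{\max}\le K$ and $N\ge2K$, or the bounded term in the logarithmic law.

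## Appendix A: Proof of $\sigma\le1+3\sigma_0$ for $r>2/3$

Define $Y=W+G-1-\phi(v-KG)$, which is nonnegative by (5). Then $\sigma=rE[W]+u-rE[Y]$. By (8),
$$\sigma\le1+u-\Delta,\qquad \Delta=2r(\xi-\zeta)+rE[Y]\ge0 .$$
It therefore suffices to prove
$$\Delta\ge u-3\sigma_0 . \tag{12}$$

From (9),
$$r^2(\xi+u\pi_0)\ge\frac{r^2(2-r)}{(2+r)^2}\ge\frac1{12}\ge u-3u^2 . \tag{13}$$
For the middle inequality, the fraction equals $1/12$ at $r=2/3$. Its logarithmic derivative $\frac4{r(2+r)}-\frac1{2-r}$ is positive on $[2/3,1]$.

Let $c=\phi(N-2K)\ge0$. On $\mathcal B\cap\{G=1\}$, the monotonicity of $\phi$ gives $Y\ge W-c$. On $\{v=N,\,G=2\}$, we have $Y=1-c$. Let $\mathcal E=\mathcal C\cup(\mathcal B\cap\{G\ge2\})$, which is disjoint from both events. Since $2r(\xi-\zeta)+r^2\zeta\ge r^2\xi$,
$$\Delta\ge r^2\big[\xi-c\Pr(\mathcal B)+u\pi_0(1-c)\big]+rE[Y;\mathcal E]. \tag{14}$$

*Case 1: $M\le2$.* By (5), $\phi(N-KG)\ge G-2$ for $G\ge3$. Thus $\sigma_0\ge r^2uc+u^2$, and it suffices to show
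$$\Delta\ge u-3u^2-3r^2uc .$$
At $c=\frac13$ the right side equals $u^2(r-2)\le0$. This settles $c\ge\frac13$.

For $c\le\frac13$, by (14) it suffices to show
$$r^2\big[\xi-c\Pr(\mathcal B)+u\pi_0(1-c)\big]\ge u-3u^2-3r^2uc .$$
With the other quantities held fixed, both sides are affine in $c$, so we check the two endpoints. At $c=0$, the inequality is (13). At $c=\frac13$, the left side is nonnegative, because (8) and (9) give
$$3\xi-\Pr(\mathcal B)=2\xi+\pi_0-\frac12\ge\frac{r(3r-2)}{2(2+r)^2}\ge0 .$$

*Case 2: $M>2$.* Here $N>2K$, so $c=0$. Put $t=(M-2)\wedge1$, so that $\theta\ge1+t$. On $\mathcal E$ we have $W+G\ge2$, and (5) gives $Y\ge t$. Moreover,
$$\Pr(\mathcal E)=\tfrac12-\xi+u\Pr(\mathcal B)\ge\tfrac12-r\xi .$$
Thus (14) yields
$$\Delta\ge r^2(\xi+u\pi_0)+rt\big(\tfrac12-r\xi\big). \tag{15}$$
At $t=1$, the right side is at least $r/2>u$. This proves (12) for $M\ge3$.

For $M=2+t<3$, (5) gives $\sigma_0\ge rE[(G-2-t)^+]=u^2(1-rt)$. It suffices that the right side of (15) be at least $u-3u^2(1-rt)$. Both expressions are affine in $t$. The inequality holds at $t=0$ by (13), and at $t=1$ as just shown. ∎

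## Appendix B: Proof of Lemma 8

In this appendix, all constants implied by $O(\cdot)$ are absolute.

*Parameters.* Let $g$ be the number of attempts brought in a slot, and put $\ell=E[g]=x/r$. The definition of $x$ gives $\ell\le1/k$ and $\alpha+\ell/\kappa=xy^*\le1/k$. Hence
$$(1-\alpha)\kappa\ge k\ell . \tag{16}$$
Note that $\Lambda\ge2$, and set
$$\delta=\frac2\Lambda,\qquad \chi=1+\frac4\Lambda,\qquad \lambda=\frac{r\Lambda}{rd+4\Lambda^2},\qquad s=\lambda d .$$
We have $e^\Lambda\le rd+4\Lambda^2\le4e^\Lambda$ and $0\le\Lambda-s\le4\Lambda^3e^{-\Lambda}\le6$. Thus
$$\lambda\le\frac r{4\Lambda},\qquad \Lambda-6\le s\le\Lambda,\qquad \frac r\lambda\le\frac{4e^\Lambda}\Lambda,\qquad k\ge\chi(\Lambda+2). \tag{17}$$

*A potential.* Under the static policy, $(A,q_e)$ is a Markov chain. Define
$$\Phi=M-h(q_e)+(1+\delta)A\ge0 .$$
A stored packet raises $\Phi$ by $(1+\delta)G$, an attempt lowers it by $\delta$, and a harvest never raises it. Call a state *ready* if $A>0$ and $q_e\ge K$. A slot that starts in a ready state contains an attempt. In any other state, (3) shows that an EH slot leaves $\Phi$ at most $(\Phi-J)^+$.

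Let $z_0=d-1-2/\lambda$, and define
$$f(z)=\min\big\{e^{\lambda(z-z_0)},\,e^{\lambda(z-z_0)/2}\big\},\qquad F(z)=\int_{-\infty}^zf(t)\,dt .$$
The function $F$ is positive, increasing and convex. The slope of $\ln f$ is $\lambda$ to the left of $z_0$ and $\lambda/2$ to the right. We will prove that the value $\Phi'$ after one slot satisfies
$$E[F(\Phi')-F(\Phi)\mid A,q_e]\le-\frac\ell4f(\Phi)\,\mathbf 1\{\Phi\ge d-1\}+O(\ell e^{-\Lambda}). \tag{18}$$

*Arrivals.* For $0<t<r$, we have $E[e^{tG}]-1=\frac{1-e^{-t}}{e^{-t}-u}\le\frac t{r-t}$. Hence
$$xE\big[F(\Phi+(1+\delta)G)-F(\Phi)\big]\le\frac{x(1+\delta)f(\Phi)}{r-\lambda(1+\delta)}\le\ell\chi f(\Phi). \tag{19}$$

*Ready states.* By convexity, the attempt lowers $F$ by at least
$$F(\Phi)-F(\Phi-\delta)\ge\delta e^{-\lambda\delta}f(\Phi)\ge\frac7{4\Lambda}f(\Phi)\ge\frac74\ell\chi f(\Phi).$$
Here we have ignored any harvest, which can only lower $\Phi'$ further. Together with (19), this proves (18) in ready states.

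*Other states.* The function $j\mapsto F((\Phi-j)^+)$ is convex, and $J\in[0,d]$ has mean $\kappa$. By (16), the contribution of EH slots to the drift is at most
$$-\frac{k\ell}d\big[F(\Phi)-F((\Phi-d)^+)\big]\le-\frac{k\ell}d\int_0^df(\Phi-t)\,dt+\frac{k\ell}d\int_0^df(-t)\,dt .$$
The last term is at most $k\ell f(0)(1\wedge2/s)$. This is $O(\ell e^{-\Lambda})$, because $k\le s+16$ and $f(0)\le e^{2+\lambda-s}$.

For every $\Phi$, (17) gives
$$\frac kd\int_0^df(\Phi-t)\,dt\ge k\,\frac{1-e^{-s}}s f(\Phi)\ge\frac{kf(\Phi)}{1+s}\ge\chi f(\Phi),$$
which cancels (19).

If $\Phi\ge d-1$, then $f(\Phi-t)=f(\Phi)e^{-\lambda t/2}$ for $0\le t\le d\wedge(2/\lambda)$. Integrating over this range alone gives the stronger bound
$$\frac kd\int_0^df(\Phi-t)\,dt\ge k(1-e^{-1})\Big(1\wedge\frac2s\Big)f(\Phi)\ge\frac54\chi f(\Phi).$$
This completes the proof of (18).

*Backlog while energy is short.* Write $\langle U\rangle=\limsup_n\frac1n\sum_{t<n}E[U_t]$. All means of $F(\Phi)$ at finite times are finite by (19). Summing (18) over time and using $F\ge0$ gives
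$$\big\langle f(\Phi)\mathbf 1\{\Phi\ge d-1\}\big\rangle=O(e^{-\Lambda}).$$
If $q_e<K$, then $\Phi\ge M-1+A\ge d-1+A$, and so $f(\Phi)\ge e^{1+\lambda A/2}\ge\lambda A$. By (17),
$$r\big\langle A\mathbf 1\{q_e<K\}\big\rangle=O(1/\Lambda). \tag{20}$$

*Total backlog.* Let $I$ indicate an attempt, so that the next backlog is $A'=A+g-I$. Since $IA\ge A\mathbf 1\{q_e\ge K\}$,
$$E[A'^2-A^2]\le-2(1-\ell)E[A]+2E[A;q_e<K]+E[g^2]+E[I].$$
We have $\langle I\rangle\le\ell$ and $E[g^2]+\ell=2\ell/r$. Summing over time and applying (20),
$$(1-\ell)\,r\langle A\rangle\le\ell+O(1/\Lambda)=O(1/\Lambda).$$
Since $E[q_d]=rE[A]$ and $x\le\ell\le1/k$,
$$\limsup_n\frac{L_n}n\le\frac x2+\langle q_d\rangle=O(1/\Lambda).$$

Finally, $q_d$ changes by at most one per slot, and its mean has a bounded time average. Hence $E[q_d]/n\to0$ at time $n$, and $X_n/n\to x$. ∎
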